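# Critical Lengths of Memory Words for the Bernoulli Property and Universal Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $K$ be the length of the shortest suffix of the past of a stationary ergodic process that fixes the conditional law of the next letter. We ask how heavy the tail of $K$ may be before the process can no longer be recovered from one sample. On an alphabet of $m\ge2$ letters the critical tail is $1/(k\ln k\,\ln m)$. If $\limsup_k k\ln k\,P(K>k)<1/\ln m$, the process is isomorphic to a Bernoulli shift times a finite rotation, and one estimator converges almost surely in $\bar d$ for all such processes that are totally ergodic. No positivity or continuity of the transition probabilities is assumed. For every $c>1/\ln m$, the processes for which this upper limit is at most $c$ include Kolmogorov processes that are not Bernoulli, and they admit no $\bar d$-consistent estimator. The critical constant itself is left undecided. On a countably infinite alphabet the dividing line is $EK<\infty$: under any decreasing nonsummable bound on the tail, every aperiodic ergodic system is represented.

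## I. INTRODUCTION

A memory word of a stationary process $\{X_n\}$ is a word after which the earlier past has no further effect on the law of the next letter. Let $K$ be the length of the shortest memory word with which the past ends. Morvai and Weiss [16] showed that on a countable alphabet the essential supremum of $K$ can be estimated from a single sample, while its essential infimum cannot. See [15] for the estimation of $K$ itself.

When $K$ is bounded the process is a Markov chain, and so is isomorphic to a Bernoulli shift times a finite rotation [8], [1]. In the aperiodic case its whole law can then be learned in Ornstein's $\bar d$ distance, by the theorem of Ornstein and Weiss [18]. We ask how long the memory words may be if these two conclusions are to survive.

Finiteness of $K$ is far from enough. Kalikow, Katznelson and Weiss [14] represented the systems of zero entropy by processes with $K<\infty$, and Kalikow [13] did this for all aperiodic systems using a countable alphabet. The $T,T^{-1}$ process has $P(K>k)=O(k^{-1/2})$ and is not Bernoulli [12].

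Most positive results place conditions on the transition probabilities. Johansson, Öberg and Pollicott [11] assume positivity and a modulus of continuity, as do Csiszár and Talata [5] in their work on $\bar d$ estimation. Gallo, Lerasle and Takahashi [10] use coupling from the past, building on [4] and [9]. Ferreira, Gallo and Paccaut [7] treat strictly positive kernels under a summability condition. We assume only a bound on the distribution of $K$.

In Section II we prove both conclusions on $m$ letters whenever

$$\limsup_{k\to\infty}\,k\ln k\;P(K>k)<\frac1{\ln m},$$

with total ergodicity assumed for the estimation. This condition allows $EK=\infty$. In Section III we show that both conclusions fail if $1/\ln m$ is replaced by any larger number, even for Kolmogorov processes, that is, processes with trivial remote past.

On a countable alphabet $EK<\infty$ suffices, again with total ergodicity for the estimation. This part is close to known criteria (cf. [3], [7]) and comes out of the same proof. Section IV shows that no decreasing nonsummable bound on the tail suffices. This gives the optimal tail in Kalikow's representation of ergodic systems.

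Here is an informal explanation of the constant. Suppose that the tail is $c/(k\ln k)$. Then about $c\ln\ln n$ letters in a window of length $n$ consult the earlier past, so that past can put the window into about $(\ln n)^{c\ln m}$ states. Memory words of length comparable to $n$ are needed in only about one such window out of $\ln n$. To relay information through them, the process must recognize the rare stretches in which they are due, and this takes about $\ln n$ states.

## II. ESTIMATING A PROCESS WHOSE MEMORY WORDS ARE SHORT

Let $\{X_n\}_{n=-\infty}^\infty$ be stationary and ergodic, with alphabet $\mathcal X=\{0,\dots,m-1\}$, $m\ge2$, or $\mathcal X=\{0,1,\dots\}$. Write $X_s^t=(X_s,\dots,X_t)$. Let $p(w)$ be the probability of the word $w$, and $p(\cdot|w)$ the conditional law of the letter following it.

*Definition 2.1:* A word $w$ with $p(w)>0$ is a memory word if $p(\cdot|zw)=p(\cdot|w)$ whenever $p(zw)>0$. Let $K$ be the least $k\ge0$ for which $X_{-k+1}^0$ is a memory word, with $K=\infty$ if there is none. Put

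$$a_k=P(K>k),\qquad \tau=\limsup_{k\to\infty}\,a_k\,k\ln k .$$

A word of positive probability that ends in a memory word is itself a memory word. Thus $a_k$ is the probability that $X_1^k$ is not a memory word.

*Definition 2.2:* The distance $\bar d$ between two stationary laws is the infimum of $P(X_0\ne X_0')$ over their stationary couplings. An estimator assigns a stationary law $\hat P_n$ to each sample $X_1^n$. It is consistent for the law $P$ if $\bar d(\hat P_n,P)\to0$ in probability, and strongly consistent if the convergence is almost sure.

A process is Bernoulli if it is isomorphic to an independent identically distributed process; entropy zero and infinity are allowed. It is totally ergodic if every positive power of the shift is ergodic.

*Theorem 2.1:* Let $\{X_n\}$ be stationary and ergodic. Suppose that either

(a) the alphabet has $m<\infty$ letters and $\tau<1/\ln m$, or

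(b) the alphabet is finite or countable and $EK<\infty$.

Then the process is isomorphic to the product of a Bernoulli shift and a rotation on finitely many points. If it is totally ergodic, it is Bernoulli.

We will drive the process by independent noise, in the manner of Rosenblatt [20], and show that the noise leaves only finitely many possible paths.

Let $\{\xi_t\}$ be independent uniform variables on $[0,1]$, independent of $X$. Put $g_t(y)=P(X_{t+1}=y|X_{-\infty}^t)$ and

$$U_{t+1}=\sum_{y<X_{t+1}}g_t(y)+\xi_{t+1}\,g_t(X_{t+1}).$$

Then $U_{t+1}$ is uniform and independent of $\mathcal F_t=\sigma(X_s,\xi_s:s\le t)$. Hence the $U_t$ are independent, and $U_{t+1}^\infty$ is independent of $\mathcal F_t$. The letter $X_{t+1}$ is the $U_{t+1}$-quantile of $g_t$. The pairs $(X,U)$ and $(X,\xi)$ determine each other.

For $s\le t\le t'$ define

$$D(s,t,t')=\{X_{s+1}^u\text{ is not a memory word for some }t\le u<t'\}.$$

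Clearly

$$P(D(s,t,t'))\le\sum_{k=t-s}^{t'-s-1}a_k. \tag{1}$$

Starting from $X_{s+1}^t$, we can compute successive letters from $U_{t+1},U_{t+2},\dots$ for as long as the word obtained so far is a memory word. So $X_{s+1}^t$ and $U_{t+1}^{t'}$ determine whether $D(s,t,t')$ occurs. If it does not, they also determine $X_{t+1}^{t'}$.

For $-\infty\le r\le s\le t$ let

$$\pi_r(s,t;w)=P(X_{s+1}^t=w\,|\,U_{r+1}^\infty),\qquad \pi_r(s,t)=\pi_r(s,t;X_{s+1}^t).$$

The first of these depends only on $U_{r+1}^t$. Given $0<\epsilon\le1$ and finite $r$, define the event

$$G(r,s,t)=\Big\{\max_{r\le i\le s}\pi_i(s,t)\ge\epsilon\Big\}\in\mathcal F_t .$$

*Lemma 2.1:* The following hold almost surely.

(i) If $s\le s'\le t'\le t$, then $\pi_r(s,t)\le\pi_r(s',t')$. Hence $G(r,s,t)\subset G(r',s',t')$ for $r'\le r$.

(ii) If $t\le t'$, then $\pi_r(s,t')=\pi_r(s,t)$ outside $D(s,t,t')$. Hence $G(r,s,t)$ and $G(r,s,t')$ coincide outside $D(s,t,t')$.

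(iii) If $t\le t'$, then $P(G(r,s,t)\cap D(s,t,t')\,|\,\mathcal F_r)\le P(D(s,t,t'))/\epsilon$.

(iv) On $m$ letters, for every $\nu>0$,

$$P(G(s,s,t))\ge1-\frac1\nu\sum_{k<t-s}a_k-m^\nu\epsilon .$$

PROOF: Statement (i) holds because a subword is at least as likely as the word containing it.

For (ii), consider the event that the computation started from $w$ reaches time $t'$ and produces $wv$. This event depends only on $U_{t+1}^{t'}$. On it, the events $\{X_{s+1}^t=w\}$ and $\{X_{s+1}^{t'}=wv\}$ coincide, and so do their conditional probabilities.

For (iii), let $D_w$ be the event that the computation started from $w$ stops before reaching time $t'$. Let $G_w=\{\max_{r\le i\le s}\pi_i(s,t;w)\ge\epsilon\}$. The event in (iii) is contained in $\bigcup_w(G_w\cap D_w)$. Since $G_w$ depends on $U_{r+1}^t$ and $D_w$ on $U_{t+1}^{t'}$, these two events and $\mathcal F_r$ are mutually independent. As $i$ decreases, $\pi_i(s,t;w)$ is a nonnegative martingale with mean $p(w)$, so Doob's inequality gives $P(G_w)\le p(w)/\epsilon$. Finally, $\sum_wp(w)P(D_w)=P(D(s,t,t'))$.

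For (iv), let $N$ count the times $s\le u<t$ at which $X_{s+1}^u$ is not a memory word. Then $EN=\sum_{k<t-s}a_k$. The letters following these times, together with $U_{s+1}^t$, determine $X_{s+1}^t$. So on $\{N\le\nu\}$ this word belongs to a list of at most $m^\nu$ words which depends only on $U_{s+1}^t$. The listed words with $\pi_s(s,t;w)<\epsilon$ have total conditional probability at most $m^\nu\epsilon$. Markov's inequality for $N$ finishes the proof.

The main step is to pass from one length to all lengths with the same $\epsilon$.

*Lemma 2.2:* Under either hypothesis of Theorem 2.1,

$$P\Big(\inf_k\pi_{-\infty}(-k,0)>0\Big)>0 .$$

PROOF: Assume (b) first. Choose $l$ with $\sum_{k\ge l}a_k<1/4$, and then $\epsilon>0$ with $P(\pi_{-\infty}(0,l)\ge\epsilon)>3/4$. By (1), Lemma 2.1(ii) and stationarity, $P(\pi_{-\infty}(-k,0)\ge\epsilon)\ge1/2$ for all $k\ge l$. These events decrease with $k$, which proves the lemma in this case.

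Now assume (a). Put

$$n_j=(j!)^2,\qquad G_j=G(-n_{j+2},-n_j,0),\qquad F_j=G_j\setminus G_{j+1}.$$

Since $a_k=O(1/(k\ln k))$,

$$\sum_{n_{j-3}\le k\le2n_{j+2}}a_k=O(1/j). \tag{2}$$

We claim that, with constants independent of $\epsilon$,

$$P(F_j)=O\Big(\frac1j\Big),\qquad P(G_{j-3}\cap F_j)=O\Big(\frac1{\epsilon j^2}\Big). \tag{3}$$

Let $D=D(-n_j,0,n_{j+2})$. On $F_j\setminus D$, Lemma 2.1(ii) gives $G(-n_{j+2},-n_j,n_{j+2})$. By Lemma 2.1(i), $G(t-n_{j+3},t-n_{j+1},t)$ then holds for every $n_{j+1}\le t\le n_{j+2}$. This is the event $G_{j+1}$ moved to time $t$, so $F_j$ cannot occur at such a time. Among any $n_{j+2}$ consecutive times, $F_j\setminus D$ therefore occurs at most $n_{j+1}$ times. By stationarity,

$$P(F_j\setminus D)\le n_{j+1}/n_{j+2}\le j^{-2}. \tag{4}$$

By (1) and (2), $P(D)=O(1/j)$. The first estimate in (3) follows.

Next we show that $F_j$ is almost decided in advance. Put $u=n_{j-1}$ and

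$$F'=G(-n_{j+2},-n_j,-u)\setminus G(-n_{j+3},-n_{j+1},-u)\in\mathcal F_{-u}.$$

By Lemma 2.1(ii) and (1),

$$P(F_j\triangle F')\le2u\,a_{n_j-u}=O(j^{-2}). \tag{5}$$

In particular $P(F')=O(1/j)$.

The event $D$ is contained in $D'=D(-n_{j-3},0,n_{j+2})$, whose probability is $O(1/j)$ by (2). Also $G_{j-3}=G(-u,-n_{j-3},0)$. Lemma 2.1(iii) gives

$$P(F'\cap G_{j-3}\cap D')\le\frac{P(F')P(D')}{\epsilon}=O\Big(\frac1{\epsilon j^2}\Big).$$

Together with (4) and (5), this proves the second estimate in (3).

Choose $c$ and $\beta$ with $\tau<c$ and $c\ln m<\beta<1$. For a large $J$ take $\epsilon=J^{-\beta}$ and $\nu=c\ln J$. Since $\ln\ln n_J\sim\ln J$, we have $\sum_{k<n_J}a_k\le(\tau+o(1))\ln J$. Parts (i) and (iv) of Lemma 2.1 yield

$$P(G_J)\ge1-\tau/c-o(1).$$

Consider the first $j\ge J$ at which $G_{j+1}$ fails. Use the first estimate in (3) for $j<J+3$ and the second for $j\ge J+3$. We obtain

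$$P\Big(\bigcap_{j\ge J}G_j\Big)\ge1-\tau/c-o(1)-O(J^{\beta-1}),$$

which is positive for large $J$. Fix such a $J$.

On this intersection, for each $k$ there are indices $i\to-\infty$ with $\pi_i(-k,0)\ge\epsilon$. By martingale convergence, $\pi_{-\infty}(-k,0)\ge\epsilon$ for all $k$. This proves Lemma 2.2.

PROOF OF THEOREM 2.1: The system $(X,U)$ is the product of $X$ and the mixing process $\xi$, so it is ergodic. The sequences $X_{-\infty}^0$ and $U$ determine all of $X$. Hence $\inf_k\pi_{-\infty}(-k,0)$ is the mass which the conditional law of $X$ given $U$ assigns to the realized path.

This mass is a shift invariant function. By Lemma 2.2 it is a positive constant, necessarily $1/q$ for an integer $q$. Thus $(X,U)$ is a $q$-point extension of the Bernoulli shift $U$.

Let $T$ be the shift on $(X,U)$. Every positive power of $T$ is ergodic on $U$, and so has at most $q$ ergodic components. The roots of unity among the eigenvalues of $T$ therefore form a finite group, say of order $d$. The space splits into $d$ cyclically permuted sets, on each of which $T^d$ is totally ergodic. On each of them $T^d$ is a finite extension of a Bernoulli shift, so it is Bernoulli by Lemma 5.2.

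Since $\xi$ is mixing, the eigenfunctions, and with them the $d$ sets, depend on $X$ alone. By Lemma 5.1, the $d$-th power of the shift of $X$, restricted to one of these sets, is Bernoulli. A system with a cyclic partition into $d$ sets is determined up to isomorphism by this restriction. By Lemma 5.1 again, $X$ is isomorphic to a Bernoulli shift of the same entropy times the rotation on $d$ points. Total ergodicity forces $d=1$. This proves Theorem 2.1.

*Theorem 2.2:* There is a single estimator which is strongly consistent for every totally ergodic process satisfying (a) or (b) of Theorem 2.1.

PROOF: On a finite alphabet, combine Theorem 2.1 and Lemma 5.3.

In general, let $P^{(i)}$ be the law of $\{\min(X_n,i)\}$, $i\ge1$. It is Bernoulli, so Lemma 5.3 supplies a strongly consistent estimator $\hat P_n^{(i)}$. Let $f_n(i)$ be the frequency of letters exceeding $i$ in the sample. Let $j_n$ be the largest $j\le n$ such that

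$$\bar d(\hat P_n^{(i)},\hat P_n^{(j)})\le f_n(i)+1/i\qquad\text{for all }i<j.$$

Since $\bar d(P^{(i)},P^{(j)})\le P(X_0>i)$, every fixed $j$ eventually qualifies, almost surely. Hence $j_n\to\infty$, and for every $i$

$$\limsup_n\bar d(\hat P_n^{(j_n)},P)\le2P(X_0>i)+1/i .$$

Letting $i\to\infty$ proves Theorem 2.2.

## III. LIMITATIONS ON ESTIMATING A PROCESS WITH A FINITE ALPHABET

The next theorem shows that the constant in Theorems 2.1 and 2.2 cannot be raised for any alphabet size.

*Theorem 3.1:* Let $m\ge2$ and $c>1/\ln m$. No estimator is consistent for all Kolmogorov processes on $\{0,\dots,m-1\}$ with $\tau\le c$. Some of these processes are not Bernoulli.

The processes will be printed by a machine with infinitely many registers. The machine remembers a letter by reprinting it from time to time. Address registers spread this work over many time scales, which controls the tail of $K$. Each data register sets the speed at which the one below it changes. The use of widely different speeds to keep sequences apart comes from Feldman [6].

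**Registers.** Fix an integer $b_0$, sufficiently large in terms of $m$ and $c$. A cell holds one letter. Each level $b\ge b_0$ has an address register $R_b$ with $b$ cells and a data register $V_b$ with $d_b=\lceil\sqrt b\,\rceil$ cells.

The *address of level $b$* is the joint content of the registers $R_i$ with $\max(b_0,\sqrt b)\le i<b$. It involves at most $b^2$ cells and has $M_b$ possible values, where

$$\ln M_b\sim\tfrac12b^2\ln m .$$

Put

$$L_b=e^{b^2/(2c)},\qquad q_b=e^{-L_{b+1}},\qquad \rho_b=q_{b^2}^4,\qquad \Delta_b=\ln\frac{L_{b+1}}{4L_b}.$$

Assign to the $M_b$ addresses $\alpha$, in any order, the numbers

$$\lambda_b(\alpha)=4L_b\,e^{i\Delta_b/M_b},\qquad 0\le i<M_b,$$

and let $\theta_b(\alpha)=e^{-\lambda_b(\alpha)}$. Then $q_b\le\theta_b(\alpha)\le q_{b-1}^4$. As $b\to\infty$,

$$\frac{b+d_b}{\Delta_b}\to c,\qquad \frac{L_{b+1}\Delta_b}{M_b}\to0. \tag{6}$$

The second limit is the only place where we use $c\ln m>1$.

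**Instructions.** The machine receives independent identically distributed instructions, each accompanied by an independent uniform *fresh letter*. The instructions of level $b$ are the following.

- $\mathrm{copy}(e,\alpha)$, for a cell $e$ of level $b$ and an address $\alpha$, has probability $\theta_b(\alpha)$. It is accepted if the current address of level $b$ is $\alpha$. It changes no cell.
- $\mathrm{reset}(e)$, for a cell $e$ of $R_b$, has probability $\rho_b$. It is always accepted.
- $\mathrm{reset}(e,v)$, for a cell $e$ of $V_b$ and a possible content $v$ of $V_{b+1}$, has probability $\sigma_b(v)$. It is accepted if $V_{b+1}=v$.

An accepted reset puts the fresh letter into $e$. The remaining probability goes to an idle instruction, which is never accepted.

The *rates* $\sigma_b(v)$ are parameters. List the pairs $(b,v)$ in order of increasing $b$. We require that $\sigma_b(v)\le\rho_b$, and that each rate in the list be at most the cube of its predecessor.

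We use two kinds of machine. In a *free* machine all rates are positive. In a machine *frozen from level $B$*, the rates are positive for $b<B$ and zero for $b\ge B$, and the registers $V_b$, $b\ge B$, hold prescribed values. In both cases every instruction preserves the law under which the unfrozen cells are independent and uniform. We run the machine in this stationary regime.

**Output.** Give the idle instruction the number 2. Number the others $3,4,\dots$ in order of level, beginning with a copy instruction, in the same way for all machines. Instruction number $h$ prints the block

$$1^h\,0\,f\,0\,y\,0 .$$

If the instruction is accepted, then $f=1$ and $y$ is the content of its cell after execution. Otherwise $f=y=0$.

The word $011$ occurs exactly at the junctions of blocks, so the output can be parsed from any junction onward. The content of a cell is the letter $y$ of the last accepted block naming that cell.

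There are at most $m^{b^2}$ instructions of level $b$, each of probability at most $q_{b-1}^4$. Their total probability is therefore at most $q_{b-1}^3$. So the idle instruction has positive probability, and every moment of the block length is bounded, uniformly in the machine and in large $b_0$.

Let $\mu$ be the mean block length, and let $\{X_n\}$ be the stationary version of the output. Thus the block covering a given time is chosen with length bias, and the position within it is uniform.

*Lemma 3.1:* For every machine, free or frozen, $\{X_n\}$ has trivial remote past.

PROOF: Let $Z_t$ consist of the contents of all cells just before the block covering time $t$, together with that block's instruction, its fresh letter, and the position of $t$ in it. This is a stationary Markov process, and $X_t$ is a function of $Z_t$. It suffices to show that $E[F(Z_t)|Z_0]\to EF(Z_0)$ in $L^1$ for a family of functions $F$ with dense span.

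Identify the alphabet with the integers modulo $m$. Take $F=\chi\psi$, where $\chi$ is a character of finitely many unfrozen cells and $\psi$ is a bounded function of the last three coordinates. If $\chi=1$, the renewal theorem applies, since the block lengths 7 and 8 both occur.

Otherwise $EF(Z_0)=0$. Let $e$ be a cell of lowest level on which $\chi$ depends. Its content affects neither the other cells in $\chi$ nor the acceptance of its own resets. Condition on $Z_0$, on all instructions, and on all fresh letters except those for resets of $e$ strictly between the blocks covering $0$ and $t$. If one of these resets is accepted, the conditional mean of $F(Z_t)$ is zero. At each step an accepted reset of $e$ has conditional probability bounded away from zero, so the probability that none occurs tends to zero. This proves Lemma 3.1.

*Lemma 3.2:* For every machine, free or frozen, $\tau\le c$.

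PROOF: Index the blocks of the stationary machine by the integers. Call a position *bad* if the $k$ letters before it do not form a memory word. Then $\mu a_k$ is the expected number of bad positions in block $0$.

Fix $0<\eta<1$ and put $n=\lfloor(1-\eta)k/\mu\rfloor$. By an eighth moment bound, blocks $-n,\dots,0$ have total length at least $k$ with probability $O(k^{-4})$. By the Cauchy–Schwarz inequality this event contributes $O(k^{-2})$ to $\mu a_k$. Outside it, the $k$ letters before any position of block $0$ display blocks $-n,\dots,-1$ and can be parsed.

Within the initial run of ones, the law of the next letter depends only on the length of the run so far. The separating zeros are determined. For an accepted reset the letter $y$ is uniform. The cell contents matter only in three cases: $f$ for a copy, $f$ for a data reset, and $y$ for an accepted copy.

Call a cell *hidden* if no accepted block among $-n,\dots,-1$ names it. If no relevant cell is hidden, the last $k$ letters fix the law of the next one, and the position is not bad. At every step a given cell of level $b$ has an accepted copy with conditional probability at least $q_b$. It is therefore hidden with probability at most

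$$e^{-nq_b}\le(nq_b)^{-2}.$$

Instruction $0$ is independent of the earlier blocks. So the letters $f$ of copies contribute at most

$$\sum_bq_{b-1}^3\,b^2\,(nq_{b-1})^{-2}=O(n^{-2}),$$

and the letters $f$ of data resets contribute at most

$$\sum_bd_b\,m^{d_{b+1}}\rho_b\;d_{b+1}(nq_{b+1})^{-2}=O(n^{-2}).$$

It remains to treat an accepted copy of a hidden cell $e$ of level $b$. Each cell in the address of level $b$ is reset with probability at most $q_b^4$ per step. The probability that $e$ is hidden and that such a reset occurs among blocks $-n,\dots,-1$ is at most

$$nb^2q_b^4(1-q_b)^{n-1}=O(b^2q_b\,n^{-2}).$$

Summed over all cells, this is $O(n^{-2})$.

If no such reset occurs, the address has a constant value $\alpha$. Its value before block $-n$ is uniform and independent of the later instructions. Moreover, instruction $0$ is $\mathrm{copy}(e,\alpha)$ and none of the preceding $n$ instructions is. Hence

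$$\mu a_k\le S(n)+O(n^{-2}),\qquad S(n)=\sum_b\frac{b+d_b}{M_b}\sum_\alpha\theta_b(\alpha)e^{-n\theta_b(\alpha)}. \tag{7}$$

Let $\varphi(x)=\exp(x-e^x)$, whose integral over the line is 1. Then

$$nS(n)=\sum_b\frac{b+d_b}{M_b}\sum_\alpha\varphi(\ln n-\lambda_b(\alpha)).$$

Attach to each $\lambda=\lambda_b(\alpha)$ the interval $[\lambda,\lambda e^{\Delta_b/M_b})$. These intervals are disjoint. Each has $dx/x$-measure $\Delta_b/M_b$ and length at most $L_{b+1}\Delta_b/M_b$.

For $\kappa>0$ put $\varphi_\kappa(x)=\sup_{|x'-x|\le\kappa}\varphi(x')$. Any finite set of levels contributes an amount exponentially small in $n$. So (6) gives

$$nS(n)\le(c+\kappa)\int_1^\infty\varphi_\kappa(\ln n-x)\,\frac{dx}x+o\Big(\frac1{\ln n}\Big).$$

For $x\ge1$ we have $(\ln n)/x\le1+|\ln n-x|$, and $\varphi_\kappa$ decays at least exponentially. By dominated convergence, $\ln n$ times the last integral tends to $\int\varphi_\kappa$. Letting $\kappa\to0$ gives $\limsup_n S(n)\,n\ln n\le c$. By (7), $\tau\le c/(1-\eta)$. Since $\eta$ is arbitrary, Lemma 3.2 follows.

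*Lemma 3.3:* There is a $\delta>0$, depending only on $m$, $c$ and $b_0$, with the following property. Suppose that two machines have the same rates, are frozen from the same level $B$, and hold different values in $V_B$. Then their outputs are at $\bar d$-distance at least $\delta$.

PROOF: Take any stationary coupling of the outputs, and mark the second with primes. Let $V_b(t)$ be the content of $V_b$ recorded in $Z_t$. It can be read from the output, so all these variables are jointly stationary. Put $s_b=P(V_b(0)=V_b'(0))$. Then $s_B=0$. We claim that

$$s_b\le s_{b+1}+2m^{-d_b}\qquad(b_0\le b<B). \tag{8}$$

The implied constants below do not depend on $b$, $b_0$ or the machines.

Fix $v\ne v'$ and let $E_t=\{V_{b+1}(t)=v,\ V'_{b+1}(t)=v'\}$. By symmetry we may suppose that $\sigma=\sigma_b(v)$ exceeds $\sigma_b(v')$. Then $\sigma_b(v')$ and all rates of level $b+1$ are at most $\sigma^3$. Put $H=\lceil\sigma^{-2}\rceil$.

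Outside an event of probability $O(d_{b+1}\sigma)$, both $V_{b+1}$ and $V'_{b+1}$ are constant on $[0,H]$, and no instruction $\mathrm{reset}(e,v')$ changes $V_b'$ there. In that case the events $E_0,\dots,E_H$ coincide, and on them $V_b'$ is constant.

We show that $V_b$, in contrast, is equidistributed. Let $W$ be the event that $V_{b+1}=v$ throughout $[0,H]$. For a possible content $z$ of $V_b$, let

$$Y_t(z)=1_{\{V_b(t)=z\}}-m^{-d_b}.$$

Suppose that $1\le s<t\le H$ and $t-s\ge\sigma^{-3/2}$. Consider the $\lceil\sigma^{-5/4}\rceil$ blocks following the one that covers $s$. By Markov's inequality, they end before $t$ with probability $1-O(\sigma^{1/4})$. With probability at least $1-d_b\exp(-\sigma^{-1/4})$, they include $\mathrm{reset}(e,v)$ for every cell $e$ of $V_b$.

When both things happen and $W$ occurs, $V_b(t)$ consists of fresh letters drawn after time $s$. Conditionally on the instructions, on $W$ and on $V_b(s)$, it is then uniform. Therefore

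$$|E[1_WY_s(z)Y_t(z)]|=O(d_b\sigma^{1/4}).$$

The pairs with $|t-s|<\sigma^{-3/2}$ form a fraction $O(\sigma^{1/2})$ of all pairs. Expanding the square and summing over $z$, we get

$$E\Big[1_W\max_z\Big|\frac1H\sum_{t=1}^HY_t(z)\Big|\Big]=O(m^{d_b}\sigma^{1/8}).$$

By stationarity,

$$\begin{aligned}P(E_0,\ V_b(0)=V_b'(0))&=\frac1H\sum_{t=1}^HP(E_t,\ V_b(t)=V_b'(t))\\&\le m^{-d_b}P(E_0)+O(m^{d_{b+1}}\sigma^{1/8}).\end{aligned}$$

Now sum over $v\ne v'$. Since $\sigma\le q_b^4$, the errors add up to $O(m^{3d_{b+1}}q_b^{1/2})$. This is at most $m^{-d_b}$ because $b_0$ is large, and (8) follows.

Summing (8) gives $s_{b_0}\le2\sum_{b\ge b_0}m^{-d_b}\le1/2$. By the bound on hidden cells and the uniform moment bounds, there is a $k_0$, the same for all machines, such that $V_{b_0}(0)$ can be read from $X_{-k_0+1}^0$ with probability at least $7/8$. The reading rule is also the same for all machines. So the two outputs differ somewhere in this window with probability at least $1/4$. Lemma 3.3 follows with $\delta=1/(4k_0)$.

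PROOF OF THEOREM 3.1: Suppose that $\hat P_n$ is consistent for all the processes in question. By Lemmas 3.1 and 3.2 it is consistent for every machine. We choose the rates of a free machine one level at a time.

Suppose that the rates below level $B$ have been chosen. For $\mathbf v=(v_B,v_{B+1},\dots)$, let $P_{B,\mathbf v}$ be the output law of the machine frozen from level $B$ at these values. Give $\mathbf v$ the uniform product measure. By dominated convergence there is an $N_B>B$ with

$$\int P_{B,\mathbf v}\big(\bar d(\hat P_{N_B},P_{B,\mathbf v})<\delta/4\big)\,d\mathbf v>7/8. \tag{9}$$

The mixture $Q_B=\int P_{B,\mathbf v}\,d\mathbf v$ is obtained by making all cells uniform and setting the rates from level $B$ onward to zero. In a free machine all cells are uniform too. Suppose that its data resets from level $B$ onward have small total probability, weighted by block length. Then its instruction law and its length biased instruction law are close in total variation to those of $Q_B$.

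We can therefore impose a positive bound on this weighted total which puts the law of $X_1^{N_B}$ within $1/8$, in total variation, of its law under $Q_B$. Allot level $b\ge B$ a fraction $2^{-b}$ of this bound. Each level is then subject to finitely many positive upper bounds, so the induction can be continued with positive rates. Let $P$ be the output law of the resulting free machine.

Since the estimator is consistent for $P$, for large $B$ we have

$$Q_B\big(\bar d(\hat P_{N_B},P)<\delta/4\big)>3/4 .$$

Together with (9), this shows that $\bar d(P_{B,\mathbf v},P)<\delta/2$ for a set of $\mathbf v$ of measure greater than $5/8$. By Lemma 3.3 all members of this set have the same $v_B$. Its measure is therefore at most $m^{-d_B}\le1/2$, a contradiction.

If all the processes in the theorem were Bernoulli, Lemma 5.3 would provide a consistent estimator. This proves Theorem 3.1.

**Remark.** Theorems 2.1 and 3.1 do not decide the case $\tau=1/\ln m$.

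## IV. LIMITATIONS ON ESTIMATING A PROCESS WITH A COUNTABLE ALPHABET

On a countably infinite alphabet, hypothesis (b) of Theorem 2.1 is the best possible condition on the tail. The construction below follows Kalikow [13] in storing the future of an orbit at sparse markers. What is added is control of the lengths of the memory words.

*Theorem 4.1:* Let $\gamma_1\ge\gamma_2\ge\dots>0$ and $\sum_k\gamma_k=\infty$. Every ergodic automorphism $T$ of a nonatomic Lebesgue probability space is isomorphic to a process on $\{0,1,\dots\}$ with

$$P(K>k)\le\gamma_k\qquad\text{for all }k\ge1. \tag{10}$$

No estimator is consistent for all totally ergodic processes satisfying (10).

PROOF: Write $r_B$ for the return time to a set $B$. We first construct sets $\Omega=B_0\supset B_1\supset\cdots$ of positive measure, each with bounded return time, such that for $j,k\ge1$

$$P(B_j)\le2^{-j}\gamma_1,\qquad P(B_j\cap\{r_{B_j}>k\})\le2^{-j}\gamma_k. \tag{11}$$

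Suppose that the return time to $B_{j-1}$ is at most $R$. The sequence $u_k=2^{-j-1}(1+1/k)\gamma_k$ is strictly decreasing and nonsummable. Choose $N\ge2$ with $S=\sum_{k=0}^{N-1}u_{k+R}\ge1$. Apply Lemma 5.4 with the numbers $(u_{n-1+R}-u_{n+R})/S$ for $1\le n<N$ and $u_{N-1+R}/S$ for $n=N$. The union $C$ of the bases has return time at most $N$, and

$$P(C\cap\{r_C>k\})\le u_{k+R}\qquad(k\ge0).$$

Move each visit to $C$ forward to the first visit to $B_{j-1}$ at or after it. Let $B_j$ be the resulting set. Each point moves fewer than $R$ steps, so $B_j$ has bounded return time.

Associate with each visit to $B_j$ the last visit to $C$ that was moved to it. This association is one to one. If the following gap in $B_j$ exceeds $k$, the corresponding gap in $C$ exceeds $\max(k-R,0)$. By the ergodic theorem, $P(B_j\cap\{r_{B_j}>k\})\le u_{\max(k,R)}$ for $k\ge0$. This gives (11).

Take a countable generator, which exists by Rokhlin's theorem [19]. Let $Y_0(\omega)$ be the list of its labels at $\omega,T\omega,\dots$, stopping just before the first strictly later visit to $B_1$. For $j\ge1$ and $\omega\in B_j$, let $Y_j(\omega)$ be the list of the values of $(Y_0,\dots,Y_{j-1})$ at $\omega$ and at the subsequent visits to $B_j$, stopping just before the first strictly later visit to $B_{j+1}$.

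Let $J(\omega)=\max\{j:\omega\in B_j\}$, which is almost surely finite, and put

$$X_0=(Y_0,\dots,Y_J),\qquad X_n=X_0\circ T^n .$$

This variable takes countably many values and refines the generator. So the process is isomorphic to $T$. The visits to each $B_j$ can be seen from the lengths of the tuples.

To predict $X_1$, inspect for $j=0,1,\dots$ the list $Y_j$ at the last visit to $B_j$ at or before time $0$. Let $l=J(T\omega)$. For $j<l$ this list has exactly one entry, and for $j=l$ it has at least two. So the inspection finds $l$. Deleting the first entry of the last list gives $Y_l(T\omega)$. If $l\ge1$, its second entry gives the other coordinates of $X_1$.

Thus the word from that visit to $B_l$ up to time $0$ determines $X_1$, and is a memory word. Its length is the corresponding return time, which is 1 when $l=0$. By (11), for $k\ge1$,

$$P(K>k)\le\sum_{j\ge1}P(B_j\cap\{r_{B_j}>k\})\le\gamma_k .$$

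For the last assertion we use a separability argument (cf. [18]). An estimator takes only countably many values. A class for which it is consistent is therefore separable in $\bar d$.

Take uncountably many angles which, together with 1, are rationally independent. Represent the corresponding circle rotations by processes satisfying (10). These processes are totally ergodic, and the only stationary coupling of any two is the independent one. For some $\delta>0$, uncountably many of them have $\max_xP(X_0=x)\le1-\delta$. These are pairwise at distance at least $\delta$, so the class is not separable. This proves Theorem 4.1.

## V. APPENDIX

We collect the published results used above.

*Lemma 5.1:* (Ornstein [17]) Factors of Bernoulli shifts are Bernoulli. A system generated by an increasing sequence of Bernoulli factors is Bernoulli. Bernoulli shifts of equal entropy, finite or infinite, are isomorphic.

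*Lemma 5.2:* (Rudolph [21]) A totally ergodic extension of a Bernoulli shift with finite fibers is Bernoulli.

We apply this to a base of infinite entropy, which reduces to the finite entropy case as follows. The extension is a skew product whose cocycle takes values in a finite permutation group. Exhaust the base by increasing factors of finite entropy in which the cocycle is measurable. Apply the lemma over each of them, and then use Lemma 5.1.

*Lemma 5.3:* (Ornstein and Weiss [18]) For each finite alphabet there is an estimator such that $\bar d(\hat P_n,P)\to0$ almost surely for every Bernoulli process $P$ on that alphabet.

*Lemma 5.4:* (Alpern [2]) Let $T$ be an aperiodic automorphism of a Lebesgue probability space. Let $N\ge2$, and let $x_1,\dots,x_N>0$ satisfy $\sum_nnx_n=1$. Then there are sets $C_n$ of measure $x_n$ such that the sets $T^iC_n$, $0\le i<n\le N$, partition the space.

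## REFERENCES

[1] R. L. Adler, P. Shields and M. Smorodinsky, "Irreducible Markov shifts," *Ann. Math. Statist.*, vol. 43, 1972.

[2] S. Alpern, "Generic properties of measure preserving homeomorphisms," in *Ergodic Theory*, Lecture Notes in Math., vol. 729, Springer, 1979.

[3] R. C. Bradley, "On the strong mixing and weak Bernoulli conditions," *Z. Wahrsch. Verw. Gebiete*, vol. 51, 1980.

[4] F. Comets, R. Fernández and P. A. Ferrari, "Processes with long memory: regenerative construction and perfect simulation," *Ann. Appl. Probab.*, vol. 12, 2002.

[5] I. Csiszár and Zs. Talata, "On rate of convergence of statistical estimation of stationary ergodic processes," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[6] J. Feldman, "New K-automorphisms and a problem of Kakutani," *Israel J. Math.*, vol. 24, 1976.

[7] R. F. Ferreira, S. Gallo and F. Paccaut, "Non-regular g-measures and variable length memory chains," arXiv:1907.02442.

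[8] N. A. Friedman and D. S. Ornstein, "On isomorphism of weak Bernoulli transformations," *Adv. Math.*, vol. 5, 1970.

[9] S. Gallo, "Chains with unbounded variable length memory: perfect simulation and visible regeneration scheme," arXiv:0907.2150.

[10] S. Gallo, M. Lerasle and D. Y. Takahashi, "Markov approximation of chains of infinite order in the $\bar d$-metric," arXiv:1107.4353.

[11] A. Johansson, A. Öberg and M. Pollicott, "Unique Bernoulli g-measures," arXiv:1004.0650.

[12] S. Kalikow, "$T,T^{-1}$ transformation is not loosely Bernoulli," *Ann. of Math.*, vol. 115, 1982.

[13] S. Kalikow, "Infinite partitions and Rokhlin towers," *Ergodic Theory Dynam. Systems*, vol. 32, 2012, arXiv:1108.5721.

[14] S. Kalikow, Y. Katznelson and B. Weiss, "Finitarily deterministic generators for zero entropy systems," *Israel J. Math.*, vol. 79, 1992.

[15] G. Morvai and B. Weiss, "On estimating the memory for finitarily Markovian processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 43, 2007, arXiv:0712.0105.

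[16] G. Morvai and B. Weiss, "Estimating the lengths of memory words," *IEEE Trans. Inform. Theory*, vol. 54, 2008, arXiv:0808.2964.

[17] D. S. Ornstein, *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press, 1974.

[18] D. S. Ornstein and B. Weiss, "How sampling reveals a process," *Ann. Probab.*, vol. 18, 1990.

[19] V. A. Rokhlin, "Lectures on the entropy theory of measure-preserving transformations," *Russian Math. Surveys*, vol. 22, 1967.

[20] M. Rosenblatt, "Stationary processes as shifts of functions of independent random variables," *J. Math. Mech.*, vol. 8, 1959.

[21] D. J. Rudolph, "If a finite extension of a Bernoulli shift has no finite rotation factors, it is Bernoulli," *Israel J. Math.*, vol. 30, 1978.
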